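# Dimension-Free Minimax Rates for Multivariate Distribution Function $L^1$-Deconvolution with Known Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** - We estimate a distribution function on $\mathbb R^d$ from observations corrupted by noise with independent ordinary smooth coordinates of orders $\beta_1,\dots,\beta_d$. For $d\ge2$ the minimax $L^1(\mathbb R^d)$-risk is infinite, so we integrate the loss over a cube. With no assumption on the signal distribution, the minimax rate is $n^{-1/\max\{2,\,2\beta+1\}}$ up to logarithms, where $\beta=\max_j\beta_j$. The exponents previously stated for this problem deteriorate with $d$. We find the exact logarithmic factor for all noise orders when the density and its marginals are bounded. For arbitrary distributions we find it when $\beta<3/2$, and when $\beta>3/2$ is attained by at most two coordinates. We also determine the minimax exponent on anisotropic Nikol'skii classes.

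**Keywords:** deconvolution, distribution functions, hyperbolic cross, minimax rates, Riesz products.

## 1. Introduction

Consider the convolution model in $\mathbb R^d$,
$$\mathbf Y_i=\mathbf X_i+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The $\mathbf X_i$ have an unknown law $\mu$, the $\boldsymbol\varepsilon_i$ have a known law $\mu_\varepsilon$, and these $2n$ vectors are independent. The target is the distribution function $F_\mu$. Scricciolo [11] posed this problem with the $L^1(\mathbb R^d)$-loss. That loss has to be modified when $d\ge2$.

**Proposition 1.** *Let $d\ge2$. There are two product measures with bounded densities on $[0,1]^d$ such that every estimator has infinite $L^1(\mathbb R^d)$-risk under at least one of them.*

*Proof.* Take the densities $1$ and $1/2+x_1$. Their distribution functions differ by $x_1(1-x_1)/2$ on $[0,1]\times[1,\infty)^{d-1}$. Hence, for every sample, the two losses have infinite sum. The second law of the sample is at least $2^{-n}$ times the first, so the two risks also have infinite sum. □

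In particular, Theorem 1 of [11] cannot hold as stated for $d\ge2$. We put $Q=[0,1]^d$ and study
$$R_n(\mathcal C):=\inf_{\widetilde F}\sup_{\mu\in\mathcal C}\mathrm E\,\|\widetilde F-F_\mu\|_{L^1(Q)} \tag{2}$$
for the following classes:

- $\mathcal P$, all probability measures on $\mathbb R^d$;
- $\mathcal B(M)$, $M\ge1$, those for which every nonempty subvector of $\mathbf X_1$ has a density bounded by $M$;
- $\mathcal N(\boldsymbol\alpha,M)$, $\boldsymbol\alpha\in(0,\infty)^d$, the Nikol'skii class of [12]. With $p_j=\lceil\alpha_j\rceil-1$, its densities satisfy, for all $j$, all $p\le p_j$ and all $t\in\mathbb R$,
$$\|\partial_j^pf\|_1\le M,\qquad\|\partial_j^{p_j}f(\cdot+t\mathbf e_j)-\partial_j^{p_j}f\|_1\le M|t|^{\alpha_j-p_j}.$$

These classes are translation invariant, so our upper bounds extend from $Q$ to any bounded set.

### 1.1. Assumptions on the Noise

The coordinates of $\boldsymbol\varepsilon_1$ are independent. Their characteristic functions $\varphi_j$ are continuously differentiable and, for some $\beta_j>0$ and $C_0>0$,
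$$|\varphi_j(t)|\ge C_0^{-1}(1+|t|)^{-\beta_j},\qquad|\varphi_j(t)|+|\varphi_j'(t)|\le C_0(1+|t|)^{-\beta_j},\qquad t\in\mathbb R. \tag{3}$$
These conditions follow from those of [11], and cover Laplace and gamma errors.

Let $\beta=\max_j\beta_j$, and order the coordinates so that $\beta_j=\beta$ exactly for $j\le m$. Put $b_j=\beta_j-1/2$, $b=\beta-1/2$ and $L=\log n$. If $\beta>1/2$, let $\kappa\in(0,b)$ be the unique solution of
$$\kappa=\sum_{j=1}^d\frac{(b_j-\kappa)_+}{\alpha_j}, \tag{4}$$
and let $m_0=\#\{j:b_j=\kappa\}$. Note that $m_0=0$ when all the $\beta_j$ are equal. Theorems 1 and 2 give the following exact orders.

| Class | Range | Order of $R_n$ |
|---|---|---|
| $\mathcal P$, $\mathcal B(M)$ | $\beta<1/2$ | $n^{-1/2}$ |
| $\mathcal P$, $\mathcal B(M)$ | $\beta=1/2$ | $n^{-1/2}L^{m/2}$ |
| $\mathcal B(M)$ | $\beta>1/2$ | $(L^{m-1}/n)^{1/(2\beta+1)}$ |
| $\mathcal N(\boldsymbol\alpha,M)$, $M$ large | $\beta>1/2$, $m_0=0$ | $n^{-1/(2+2\kappa)}$ |
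| $\mathcal P$ | $\beta>1/2$, $m=1$ | $n^{-1/(2\beta+1)}$ |
| $\mathcal P$ | $1/2<\beta<3/2$, $m\ge2$ | $n^{-1/(2\beta+1)}L^{1/2+(m-2)/(2\beta+1)}$ |
| $\mathcal P$ | $\beta>3/2$, $m=2$ | $n^{-1/(2\beta+1)}L^{1-2/(2\beta+1)}$ |

In the other cases with $\beta>1/2$, our bounds have the same power of $n$ but different logarithmic factors.

The univariate problem was treated by Dedecker, Fischer and Michel [4]. For signals with a density, independent coordinates and a tail condition, [11] states the rate $n^{-1/\sum_j[(2\beta_j\vee1)+1]}$, up to logarithms. For Laplace errors this is $n^{-1/(5d)}$, whereas we obtain $n^{-1/5}$, up to logarithms, for every signal distribution.

The closest later work is [12], which states the rate $n^{-1/(2+2\kappa_0)}$ on Nikol'skii classes, up to logarithms, with $\kappa_0=\sum_j(b_j)_+/(\alpha_j+1)$. We have $\kappa<\kappa_0$ as soon as two of the $\beta_j$ exceed $1/2$ (Remark 1). For the loss (2), our rate is then faster by a power of $n$.

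The estimators of [11] and [12] use a single bandwidth vector. Ours combine many, following the idea of hyperbolic cross approximation [5], which was applied to functional deconvolution in [1]. On $\mathcal P$ we add a least squares step. In regression, least squares over multivariate distribution functions was studied in [6], with an upper bound corresponding to our case $\beta=1$, $m=d$. Two of our lower bounds use entropy estimates from [7], [8] and the recent preprint [10], which builds on [2]. The last line of the table needs a different construction, carried by Cantor sets.

### 1.2. Notations

Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $d$, the noise, the class and fixed auxiliary functions, but not on $n$ or $\mu$. We take $n$ large throughout. The Fourier transform is $\mathcal F[g](t)=\int e^{itx}g(x)\,dx$, and the spectrum of $g$ is the support of $\mathcal F[g]$. For $\mathbf k\in\mathbb N_0^d$ we write $|\mathbf k|=\sum_jk_j$ and $\langle\mathbf b,\mathbf k\rangle=\sum_jb_jk_j$. For a set $u$ of coordinates, $\mathbf x_u=(x_j)_{j\in u}$ and $\partial^u=\prod_{j\in u}\partial_j$.

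### 1.3. Organization of the Paper

Section 2 constructs the estimators and bounds their risks. Section 3 proves the lower bounds. Section 4 lists what remains open.

## 2. Upper Bound

We split $F_\mu$ into dyadic frequency blocks, each of which has an unbiased estimator.

### 2.1. Assumptions on the Kernel

Fix an even $C^\infty$ function $\psi_0$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $k\ge1$, let $\psi_k(t)=\psi_0(2^{-k}t)-\psi_0(2^{1-k}t)$, which is supported in $\{2^{k-1}\le|t|\le2^{k+1}\}$. Define
$$\Theta_k(x)=\int_{-\infty}^x\mathcal F^{-1}[\psi_k],\qquad G_{j,k}(x)=\int_{-\infty}^x\mathcal F^{-1}[\psi_k/\varphi_j].$$
The integrands are real. They are integrable because their Fourier transforms are $C^1$ with compact support. Thus $\Theta_k$ and $G_{j,k}$ are bounded, and $\mathrm E\,G_{j,k}(x-\varepsilon_{1,j})=\Theta_k(x)$.

For $k\ge1$, their Fourier transforms are $i\psi_k(t)/t$ and $i\psi_k(t)/(t\varphi_j(t))$. Moreover $\Theta_k=\Theta_1(2^{k-1}\cdot)$, where $\Theta_1$ is a Schwartz function. Therefore
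$$\|\Theta_k\|_1\lesssim2^{-k},\qquad\|\Theta_k\|_2\lesssim2^{-k/2},\qquad\|G_{j,k}\|_2\lesssim2^{kb_j},\qquad k\ge1. \tag{5}$$

Fix also a real Schwartz function $v_1$, with spectrum in $[-1/8,1/8]$, such that $v_1\ge1$ on $[0,1]$. Put $v=v_1^{\otimes d}$ and $\|g\|_v=\|vg\|_{L^2(\mathbb R^d)}$.

### 2.2. The Distribution Function Estimator

Let $\Theta_{\mathbf k}=\bigotimes_j\Theta_{k_j}$ and $G_{\mathbf k}=\bigotimes_jG_{j,k_j}$, and set
$$F_{\mathbf k}=\Theta_{\mathbf k}*\mu,\qquad\widehat F_{\mathbf k}=\frac1n\sum_{i=1}^nG_{\mathbf k}(\cdot-\mathbf Y_i).$$
Then $\mathrm E\widehat F_{\mathbf k}=F_{\mathbf k}$. The *linear estimator* associated with a finite set $\Lambda\subset\mathbb N_0^d$ is $\sum_{\mathbf k\in\Lambda}\widehat F_{\mathbf k}$.

For the class $\mathcal P$ with $\beta>1/2$ and $m\ge2$, we use a second estimator. Write $\mathbf k=(\mathbf k',\mathbf k'')\in\mathbb N_0^m\times\mathbb N_0^{d-m}$. A *layer* is a set
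$$\Gamma=\Gamma(\ell,\mathbf k'')=\{(\mathbf k',\mathbf k''):|\mathbf k'|=\ell\}.$$
Let $\mathcal H_\Gamma$ be the Hilbert space of families $(g_{\mathbf k})_{\mathbf k\in\Gamma}$, with squared norm $\sum_{\mathbf k}\|g_{\mathbf k}\|_v^2$. Let $\mathcal K_\Gamma$ be the closure in $\mathcal H_\Gamma$ of the convex set $\{(\Theta_{\mathbf k}*\nu)_{\mathbf k\in\Gamma}:\nu\in\mathcal P\}$. Denote by $(F^*_{\mathbf k})_{\mathbf k\in\Gamma}$ the projection of $(\widehat F_{\mathbf k})_{\mathbf k\in\Gamma}$ onto $\mathcal K_\Gamma$. The *projected estimator* is
$$F^*=\sum_{2^{|\mathbf k|}\le\sqrt n}F^*_{\mathbf k}.$$

### 2.3. Rates of Convergence

Put
$$\gamma_1=\frac12+\frac{m-2}{2\beta+1},\qquad\gamma_2=m-1-\frac{3m-4}{2\beta+1}.$$
Both equal $m/4$ at $\beta=3/2$.

**Theorem 1.** *Consider model (1) with noise as in Section 1.1.*

*(i) If $\beta<1/2$, then $R_n(\mathcal P)\lesssim n^{-1/2}$. If $\beta=1/2$, then $R_n(\mathcal P)\lesssim n^{-1/2}L^{m/2}$.*

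*(ii) If $\beta>1/2$, then $R_n(\mathcal B(M))\lesssim(L^{m-1}/n)^{1/(2\beta+1)}$.*

*(iii) If $\beta>1/2$, then $R_n(\mathcal N(\boldsymbol\alpha,M))\lesssim n^{-1/(2+2\kappa)}L^{m_0}$.*

*(iv) If $\beta>1/2$, then*
$$R_n(\mathcal P)\lesssim n^{-1/(2\beta+1)}\times\begin{cases}1,&m=1,\\L^{\gamma_1},&m\ge2,\ \beta<3/2,\\L^{\gamma_1}(\log L)^{d-m+1},&m\ge2,\ \beta=3/2,\\L^{\gamma_2},&m\ge2,\ \beta>3/2.\end{cases}$$

*Proof.* We first collect bounds for single blocks, and then treat the two estimators in turn.

**Bounding the bias.** By (5) and the boundedness of $\Theta_0$, every finite signed measure $\nu$ satisfies
$$\|\Theta_{\mathbf k}*\nu\|_{L^1(Q)}\lesssim2^{-|\mathbf k|}|\nu|(\mathbb R^d). \tag{6}$$
The sums of $F_{\mathbf k}$ over cubes $\{0,\dots,N\}^d$ are convolutions of $F_\mu$ with an approximate identity. Hence $F_\mu=\sum_{\mathbf k}F_{\mathbf k}$, with absolute convergence in $L^1(Q)$.

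Suppose that $\mu\in\mathcal N(\boldsymbol\alpha,M)$ has density $f$. Take a Schwartz function $\zeta$ whose Fourier transform equals $1$ on $\{1/2\le|t|\le2\}$ and vanishes near $0$. If $k_j\ge1$, convolving $f$ with $2^{k_j}\zeta(2^{k_j}\cdot)$ in the $j$th variable leaves $F_{\mathbf k}$ unchanged. All moments of $\zeta$ vanish, so by Taylor's formula this convolution has $L^1$-norm $O(2^{-\alpha_jk_j})$. Thus (6) gives
$$\|F_{\mathbf k}\|_{L^1(Q)}\lesssim2^{-|\mathbf k|-\max_j\alpha_jk_j}. \tag{7}$$

Suppose instead that $\mu\in\mathcal B(M)$. Then
$$\sum_{\mathbf k}4^{|\mathbf k|}\|F_{\mathbf k}\|_v^2\lesssim1. \tag{8}$$
To see this, group the indices $\mathbf k\ne\mathbf 0$ according to $u=\{j:k_j\ge1\}$, and fix $\mathbf x_{u^c}$. The $u$-marginal of the signed measure $\prod_{j\notin u}\Theta_0(x_j-z_j)\,\mu(d\mathbf z)$ has a density dominated by a constant times that of $\mathbf X_{1,u}$. Its squared $L^2$-norm is therefore $O(M)$. Apply Plancherel's identity in $\mathbf x_u$, use $\sum_{k\ge1}4^k\psi_k(t)^2/t^2\lesssim1$, and integrate over $\mathbf x_{u^c}$ against the weight.

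**Bounding the variance.** By (5), $\sup_{\mathbf y}\|G_{\mathbf k}(\cdot-\mathbf y)\|_v\lesssim2^{\langle\mathbf b,\mathbf k\rangle}$. Hence
$$\mathrm E\|\widehat F_{\mathbf k}-F_{\mathbf k}\|_v^2\lesssim n^{-1}4^{\langle\mathbf b,\mathbf k\rangle}. \tag{9}$$
Let $g_{\mathbf k}$ be a linear combination of $F_{\mathbf k}$, $\widehat F_{\mathbf k}$ and $F^*_{\mathbf k}$. Then the spectrum of $vg_{\mathbf k}$ lies in $\prod_j(\operatorname{supp}\psi_{k_j}+[-1/8,1/8])$. This includes $F^*_{\mathbf k}$ because the property is preserved under $\|\cdot\|_v$-limits. These sets have bounded overlap, so
$$\Big\|\sum_{\mathbf k}g_{\mathbf k}\Big\|_{L^1(Q)}^2\le\Big\|\sum_{\mathbf k}g_{\mathbf k}\Big\|_v^2\lesssim\sum_{\mathbf k}\|g_{\mathbf k}\|_v^2. \tag{10}$$

**Risk of the linear estimator.** For (i), take $\Lambda=\{2^{|\mathbf k|}\le n\}$. The bias is $O(L^{d-1}/n)$ by (6). By (9) and (10), the mean squared stochastic error is $O(1/n)$ if $b<0$, and $O(L^m/n)$ if $b=0$.

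For (ii), take $\Lambda=\{\sum_j(b_j+1)k_j\le(b+1)A\}$, where $2^{(2\beta+1)A}=n/L^{m-1}$. Outside $\Lambda$ we have $|\mathbf k|>A$, so the bias is $O(2^{-A})$ by (8) and (10). Summing (9) first over $\mathbf k'$ bounds the mean squared stochastic error by a constant times
$$n^{-1}L^{m-1}4^{bA}\sum_{\mathbf k''}\prod_{j>m}4^{k_j(b_j-b)/(b+1)}\lesssim4^{-A}.$$

For (iii), put $k^*=\max_j\alpha_jk_j$ and $a(\mathbf k)=|\mathbf k|+k^*$. Take $\Lambda=\{n^{-1/2}2^{\langle\mathbf b,\mathbf k\rangle}\le2^{-a(\mathbf k)}\}$, which is finite because $b_j>-1/2$. By (7) and (9), the risk is at most a constant times
$$\sum_{\mathbf k}\min\{2^{-a(\mathbf k)},\,n^{-1/2}2^{\langle\mathbf b,\mathbf k\rangle}\}.$$
Equation (4) gives
$$D(\mathbf k):=\kappa a(\mathbf k)-\langle\mathbf b,\mathbf k\rangle=\sum_{b_j<\kappa}(\kappa-b_j)k_j+\sum_{b_j>\kappa}(b_j-\kappa)\Big(\frac{k^*}{\alpha_j}-k_j\Big)\ge0.$$
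Define $A$ now by $2^A=n^{1/(2+2\kappa)}$. For some $c>0$,
$$\min\{2^{-a},n^{-1/2}2^{\langle\mathbf b,\mathbf k\rangle}\}=2^{-A-\max\{a-A,\,D-\kappa(a-A)\}}\le2^{-A}2^{-c(|a-A|+D)}. \tag{11}$$

We count the indices with $|a-A|+D\le i$, where $i\ge1$. Each of the $m_0$ coordinates with $b_j=\kappa$ takes $O(L+i)$ values; fix these. The coordinates with $b_j<\kappa$ are $O(i)$, and those with $b_j>\kappa$ equal $k^*/\alpha_j+O(i)$. The relation $a=A+O(i)$ then determines $k^*$ up to $O(i)$. So there are $O(L^{m_0}i^d)$ such indices, and summing (11) proves (iii).

On $\mathcal P$, inequality (11) holds with $a=|\mathbf k|$, with $b$ in place of $\kappa$, and with $D=\sum_j(b-b_j)k_j$. If $m=1$, the count is $O(i^d)$. Using (6) in place of (7) proves the first case of (iv).

**Risk of the projection on one layer.** Let $m\ge2$ and $b>0$, and fix a layer $\Gamma$ used by $F^*$. It has $O(L^{m-1})$ elements. The quantities $h=2^{-|\mathbf k|}\ge n^{-1/2}$ and $\sigma=n^{-1/2}2^{\langle\mathbf b,\mathbf k\rangle}$ are constant on it.

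Let $J\supset\{1,\dots,m\}$ be a set of coordinates with $b_j>0$, to be chosen below. By (3), for each nonempty $u\subset J$ the vector $\mathbf Y_{1,u}$ has a density $p_u$. Put $\bar p(\mathbf y)=\max_up_u(\mathbf y_u)$ and
$$s_1=\sigma L^{(m-1)/2},\qquad s_2=hL^{1/2}\prod_{j\notin J}2^{k_j/2},\qquad s_3=hL^{m-1}.$$
We claim that $\mathcal E_\Gamma:=\mathrm E\|\sum_{\mathbf k\in\Gamma}(F^*_{\mathbf k}-F_{\mathbf k})\|_{L^1(Q)}$ satisfies, uniformly in $T\ge1$,
$$\mathcal E_\Gamma\lesssim\min\{s_1,s_3\},\qquad\mathcal E_\Gamma^2\lesssim\sqrt T\,s_1s_2+s_1^2\,\mathrm P(\bar p(\mathbf Y_1)>T). \tag{12}$$
The bound $s_1$ follows from (9) and (10), since the projection is a contraction. The bound $s_3$ follows from (6), which extends to $\mathcal K_\Gamma$ by continuity.

For the last bound, let $\Delta=(F^*_{\mathbf k}-F_{\mathbf k})_{\mathbf k\in\Gamma}$ and $Z=(\widehat F_{\mathbf k}-F_{\mathbf k})_{\mathbf k\in\Gamma}$. Write $Z=Z'+Z''$, where $Z'$ is the centred empirical mean of $(G_{\mathbf k}(\cdot-\mathbf Y_i))_{\mathbf k}1\{\bar p(\mathbf Y_i)\le T\}$. As in (9),
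$$\mathrm E\|Z''\|^2\lesssim s_1^2\,\mathrm P(\bar p(\mathbf Y_1)>T).$$
Put $W(\mathbf z)=\langle Z',(\Theta_{\mathbf k}(\cdot-\mathbf z))_{\mathbf k}\rangle$. Then $|\langle Z',g\rangle|\le\sup|W|$ for all $g\in\mathcal K_\Gamma$. The projection inequality $\|\Delta\|^2\le\langle Z,\Delta\rangle$ therefore yields
$$\|\Delta\|^2\le4\sup_{\mathbf z}|W(\mathbf z)|+\|Z''\|^2.$$
In view of (10), it remains to show that $\mathrm E\sup|W|\lesssim\sqrt T\,s_1s_2$.

The variable $W(\mathbf z)$ is the centred empirical mean of $U(\mathbf Y_i)1\{\bar p(\mathbf Y_i)\le T\}$, where
$$U(\mathbf y)=\sum_{\mathbf k\in\Gamma}\prod_jw_{j,k_j}(y_j),\qquad w_{j,k}(y)=\int G_{j,k}(x-y)\Theta_k(x-z_j)v_1(x)^2\,dx.$$
The Cauchy–Schwarz inequality gives $\|w_{j,k}\|_\infty\lesssim2^{k(b_j-1/2)}$ for all $k\ge0$. Hence $\|U\|_\infty\lesssim L^{m-1}\sigma\sqrt{nh}$. For $k\ge1$, the spectrum of $w_{j,k}$ lies in $\operatorname{supp}\psi_k$, and Young's inequality gives $\|w_{j,k}\|_2\lesssim2^{k(b_j-1)}$.

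Split the sum defining $U$ according to $u=\{j\in J:k_j\ge1\}$. Within each part, the factors with $j\notin u$ are common to all terms, and we bound them uniformly. The remaining products are functions of $\mathbf y_u$ whose spectra have bounded overlap. Since $p_u\le T$ on $\{\bar p\le T\}$, we obtain
$$V:=\sup_{\mathbf z}\mathrm E\big[U(\mathbf Y_1)^21\{\bar p(\mathbf Y_1)\le T\}\big]\lesssim TL^{m-1}n\sigma^2h^2\prod_{j\notin J}2^{k_j}.$$

The map $z\mapsto\Theta_k(\cdot-z)\in L^2(v_1^2\,dx)$ is uniformly bounded and $O(2^k)$-Lipschitz. It is within $O(1/|z|)$ of its limits as $z\to\pm\infty$. Also, $\|Z'\|\le n^{O(1)}$ for every sample. So, up to an error smaller than any prescribed power of $1/n$, the supremum of $|W|$ is a maximum over a fixed grid of $n^{O(1)}$ points. Bernstein's inequality and a union bound give
$$\mathrm E\sup|W|\lesssim\sqrt T\,s_1s_2+\frac{L^m\sigma\sqrt{nh}}{n}\lesssim\sqrt T\,s_1s_2.$$
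Here we used $\sqrt{VL/n}\lesssim\sqrt T\,s_1s_2$ and $nh\ge\sqrt n$. This proves (12).

**Summing over the layers.** The blocks omitted from $F^*$ contribute $O(n^{-1/2}L^{d-1})$, which is negligible. For fixed $\mathbf k''$, the quantity $s_1$ is proportional to $2^{b\ell}$, while $s_2$ and $s_3$ are proportional to $2^{-\ell}$. We use an elementary fact. The sum over $\ell$ of the minimum of an increasing and a decreasing geometric sequence is at most a constant times their weighted geometric mean, with the weights that make this mean independent of $\ell$.

*Case $0<b<1$.* Take $J=\{j:b_j\ge b/2\}$, and choose $q$ with
$$(1-b)/2<1/q<\min\{1/2,\,1-b\}.$$
For $j\in J$ we have $\beta_j>1-1/q$. By (3) and the Hausdorff–Young inequality, $\|p_u\|_q\lesssim1$. Hence $\mathrm P(\bar p(\mathbf Y_1)>T)\lesssim T^{1-q}$. Taking $T=(s_1/s_2)^{2/(2q-1)}$ in (12) when $s_1\ge s_2$, we get in all cases
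$$\mathcal E_\Gamma\lesssim\min\{s_1,\,s_1^{1-\theta}s_2^\theta\},\qquad\theta=\frac{q-1}{2q-1}>\frac b{b+1}.$$
The second sequence decreases in $\ell$. Therefore
$$\sum_\ell\mathcal E_\Gamma\lesssim(s_1s_2^b)^{1/(b+1)}=n^{-1/(2\beta+1)}L^{\gamma_1}\prod_{j>m}2^{k_j(b_j-b+\frac b21\{j\notin J\})/(b+1)}.$$
Every $k_j$ has a negative coefficient, so the sum over $\mathbf k''$ converges.

*Case $b>1$.* Take $J=\{j:b_j>1/2\}$. The functions $\varphi_j$, $j\in J$, are integrable, so $\bar p\lesssim1$. Thus (12) gives $\mathcal E_\Gamma\lesssim\min\{\sqrt{s_1s_2},s_3\}$, and
$$\sum_\ell\mathcal E_\Gamma\lesssim(s_1s_2s_3^{b-1})^{1/(b+1)}=n^{-1/(2\beta+1)}L^{\gamma_2}\prod_{j>m}2^{k_j(b_j-b+\frac121\{j\notin J\})/(b+1)}.$$
Again the sum over $\mathbf k''$ converges.

*Case $b=1$.* With $J=\{j:b_j>1/2\}$, every layer satisfies $\mathcal E_\Gamma\lesssim\sqrt{s_1s_2}\le n^{-1/4}L^{m/4}$. By (12) and the version of (11) for $\mathcal P$, it also satisfies
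$$\mathcal E_\Gamma\lesssim n^{-1/4}L^{m-1}2^{-c(|\ell-A|+|\mathbf k''|)},\qquad 2^A=n^{1/4}.$$
Use the first bound on the $O((\log L)^{d-m+1})$ layers with $|\ell-A|+|\mathbf k''|\le C\log L$, where $C$ is large, and the second bound on the others. □

**Remark 1.** With $u=\{j:b_j>\kappa\}$ and $a_u=1+\sum_{j\in u}1/\alpha_j$, equation (4) reads
$$\kappa=\sum_{j\in u}\frac{b_j}{\alpha_ja_u}. \tag{13}$$
For $j\in u$ we have $\alpha_ja_u\ge\alpha_j+1$, strictly if $u$ has at least two elements. Hence $\kappa<\kappa_0$ whenever two of the $b_j$ are positive. For Laplace errors and $\alpha_j\equiv\alpha$, our exponent is $(\alpha+d)/(2\alpha+5d)$, against $(\alpha+1)/(2\alpha+2+3d)$ in [12].

## 3. Lower Bound

**Theorem 2.** *Consider model (1) with noise as in Section 1.1.*

*(i) If $\beta<1/2$, then $R_n(\mathcal B(1))\gtrsim n^{-1/2}$. If $\beta=1/2$, then $R_n(\mathcal B(1))\gtrsim n^{-1/2}L^{m/2}$.*

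*(ii) If $\beta>1/2$, then $R_n(\mathcal B(1))\gtrsim(L^{m-1}/n)^{1/(2\beta+1)}$.*

*(iii) If $\beta>1/2$ and $M$ is large enough, then $R_n(\mathcal N(\boldsymbol\alpha,M))\gtrsim n^{-1/(2+2\kappa)}$.*

*(iv) If $\beta>1/2$ and $m\ge2$, then $R_n(\mathcal P)\gtrsim n^{-1/(2\beta+1)}L^{\max\{\gamma_1,\ 1-2/(2\beta+1)\}}$.*

For $m=2$ we have $\gamma_2=1-2/(2\beta+1)$, so the two theorems yield the table of Section 1.1.

We use the inequalities of Assouad, Fano and Pinsker [14], and the following entropy estimates. On the torus $(\mathbb R/2\pi\mathbb Z)^m$, let
$$B_r(\mathbf x)=\prod_{j=1}^m\Big(1+2\sum_{k\ge1}k^{-r}\sin kx_j\Big),\qquad\mathbf W^r_q=\{B_r*g:\|g\|_q\le1\}.$$
Let $\epsilon_N(\mathcal A,L^p)$ be the infimum of the radii for which $2^N$ balls of $L^p$ cover $\mathcal A$. For $r>1/2$ and $p\in\{1,2\}$,
$$\epsilon_N(\mathbf W^r_q,L^p)\asymp N^{-r}(\log N)^{r(m-1)+\omega},\qquad\omega=\begin{cases}0,&q=\infty,\ m\ge1,\\1/2,&q=1,\ m\ge2.\end{cases} \tag{14}$$
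For $q=\infty$, see [7] and relations (1.1) and (2.1) of [10]. For $q=1$, see [8] when $m=2$ and Theorem 3.2 of [10] when $m\ge3$.

*Proof.* Let $\mu_0$ be the product of standard Cauchy laws.

**Reduction of the dimension.** We may discard any set of coordinates by making them independent standard Cauchy variables. The corresponding observations then carry no information. Integrating an estimator over these coordinates and normalizing gives a randomized estimator in the smaller model, whose loss is at most a constant times the original loss. All bounds below hold for randomized estimators.

**Bounding the information.** For a signed measure $\nu$, put
$$\|\nu\|_*^2=\int|\mathcal F[\nu](\mathbf t)|^2\prod_j(1+|t_j|)^{-2\beta_j}\,d\mathbf t.$$
Suppose that $\mu,\mu'\ge\mu_0/2$ and that $\nu=\mu-\mu'$ is supported in $[-1,2]^d$. Then
$$\mathrm{KL}(\mu*\mu_\varepsilon,\mu'*\mu_\varepsilon)\lesssim\|\nu\|_*^2. \tag{15}$$
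Indeed, the density of $\mu_0*\mu_\varepsilon$ is $\gtrsim\prod_j(1+y_j^2)^{-1}$. The $\chi^2$-bound on the divergence, Plancherel's identity and (3) bound the left side of (15) by a constant times
$$\sum_u\Big\|\partial^u\Big(\mathcal F[\nu]\prod_j\varphi_j\Big)\Big\|_2^2\lesssim\sum_u\Big\|\Big(\prod_{j\in u}x_j\Big)\nu\Big\|_*^2.$$
Take $\chi\in C_c^\infty((-\pi,\pi)^d)$ equal to $1$ on $[-1,2]^d$. Multiplication by $\chi\prod_{j\in u}x_j$ convolves the Fourier transform with a Schwartz function. This operation is bounded for $\|\cdot\|_*$, because $1+|s|\le(1+|t|)(1+|s-t|)$. This proves (15).

Now let $\mu_\xi$ range over finitely many such measures, with $\xi$ random. Let $T$ be a function of $\xi$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $T$. The chain rule, convexity of the divergence and (15) bound the mutual information:
$$I:=I(\xi;\mathbf Y_1,\dots,\mathbf Y_n)\le H(T)+Cn\,\mathrm E\|\mu_\xi-\mu_{\xi'}\|_*^2, \tag{16}$$
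where $H$ is Shannon entropy. This is a form of the bound of Yang and Barron [15].

**Proof of (i).** Reduce to $d=m$. Let $N=\lfloor n^{1/(4m)}\rfloor$ if $\beta=1/2$, and $N=1$ otherwise. For independent uniform signs $\xi_{\mathbf k}$, put
$$S_\xi(\mathbf x)=\frac c{\sqrt n}\sum_{\mathbf k\in\{1,\dots,N\}^m}\xi_{\mathbf k}\prod_j\frac{\sin(\pi k_jx_j)}{\sqrt{k_j}},\qquad\mu_\xi=\mu_0+1_Q\,\partial_1\cdots\partial_mS_\xi\,d\mathbf x.$$
The added density has integral zero and is $O(n^{-1/8})$. Hence $\mu_0/2\le\mu_\xi\le2\mu_0$, so $\mu_\xi\in\mathcal B(1)$. On $Q$ we have $F_{\mu_\xi}=F_{\mu_0}+S_\xi$.

The function $g=1_{[0,1]}\cos(\pi k\,\cdot)$ has $L^2$-norm at most $1$, and its primitive has $L^2$-norm at most $1/k$. By the Cauchy–Schwarz inequality, $\int|\mathcal F[g]|^2(1+|t|)^{-1}dt\lesssim1/k$. By (15), changing one sign therefore produces a divergence $O(c^2)$ between the laws of the sample. When $N=1$ this is immediate. For small $c$, every randomized guess of $\xi_{\mathbf k}$ is thus wrong with probability at least $1/4$.

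Draw $\tilde\xi$ from the posterior law of $\xi$. Put $\Delta=S_\xi-S_{\tilde\xi}$ and $s^2=n^{-1}(\sum_{k\le N}1/k)^m$. Orthogonality gives $\mathrm E\int_Q\Delta^2\gtrsim s^2$. Both $\xi$ and $\tilde\xi$ are uniform, so Khintchine's inequality gives $\mathrm E\int_Q\Delta^4\lesssim s^4$. By Hölder's inequality, $\mathrm E\int_Q|\Delta|\gtrsim s$. This expectation is at most twice the Bayes risk of any estimator, which proves (i).

**Proof of (ii), and of (iv) with exponent $\gamma_1$.** Reduce to $d=m$. Let $\mathcal D_1$ be the set of probability densities on $[-1,2]^m$, and let $\mathcal D_\infty$ consist of those bounded by $2\cdot3^{-m}$. We use the measures $(\mu_0+f\,d\mathbf x)/2$ with $f\in\mathcal D_q$. They belong to $\mathcal B(1)$ when $q=\infty$.

Take $\chi_0\in C_c^\infty((-1,2)^m)$ equal to $1$ on $Q$. For $g\in\mathbf W^1_q$, put $f_g=\partial_1\cdots\partial_m[\chi_0\,g(2\pi\,\cdot)]$. Each factor of $B_1$ is a sawtooth function of bounded variation, so $\|f_g\|_q\lesssim1$. Also $\int f_g=0$. For a small fixed $c$, adding the same constant to $cf_g^+$ and $cf_g^-$ on $[-1,2]^m$ gives two members of $\mathcal D_q$. Their distribution functions differ by $cg(2\pi\,\cdot)$ on $Q$. Hence (14) gives
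$$\epsilon_N(\{F_f:f\in\mathcal D_q\},L^1(Q))\gtrsim\epsilon_{2N}(\mathbf W^1_q,L^1)\gtrsim N^{-1}(\log N)^{m-1+\omega}. \tag{17}$$

For $\nu$ supported in $[-1,2]^m$, we have $\mathcal F[\nu](\mathbf t)=(2\pi)^{-m}\sum_{\mathbf k\in\mathbb Z^m}\mathcal F[\nu](\mathbf k)\mathcal F[\chi](\mathbf t-\mathbf k)$. The Cauchy–Schwarz inequality and the rapid decay of $\mathcal F[\chi]$ give $\|\nu\|_*\lesssim\|B_\beta*\nu\|_2$. By (14), $\mathcal D_q$ can therefore be split into $2^N$ cells of $\|\cdot\|_*$-diameter $O(N^{-\beta}(\log N)^{\beta(m-1)+\omega})$.

Choose $N$ with $N^{2\beta+1}\asymp nL^{2\beta(m-1)+2\omega}$, and let $T$ in (16) be the label of the cell. Then $I\le CN$ for every finitely supported prior. By (17), for any fixed integer $C'$ there are $2^{C'N}$ members of $\mathcal D_q$ whose distribution functions are separated by $\gtrsim N^{-1}L^{m-1+\omega}$. For $C'$ large, Fano's inequality bounds the risk below by a constant times
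$$N^{-1}L^{m-1+\omega}\asymp n^{-1/(2\beta+1)}L^{\omega+(m-1-2\omega)/(2\beta+1)}.$$
For $q=\infty$ this is (ii). For $q=1$ the exponent of $L$ is $\gamma_1$.

**Proof of (iii).** Keep only the coordinates in $u=\{j:b_j>\kappa\}$. Put $\eta=n^{-1/(2a_u(1+\kappa))}$ and $h_j=\eta^{1/\alpha_j}$. Take a nonzero $g\in C_c^\infty((0,1))$ whose moments vanish up to order $\lceil\beta\rceil$. Add to the density of $\mu_0$ the function
$$c\eta\sum_{\mathbf i}\xi_{\mathbf i}\prod_{j\in u}g'(x_j/h_j-i_j),\qquad0\le i_j<\lfloor1/h_j\rfloor,\quad\xi_{\mathbf i}=\pm1.$$
Its $p$th derivative in direction $j$ has $L^1$-norm $O(h_j^{\alpha_j-p})$. Using this for $p\le p_j+1$ shows that the resulting laws lie in $\mathcal N(\boldsymbol\alpha,M)$ for large $M$. They dominate $\mu_0/2$.

By (15) and (13), changing one sign gives a divergence per observation $\lesssim c^2\eta^2\prod_jh_j^{2\beta_j+1}=c^2/n$. The perturbations of the distribution function are $\pm c\eta\prod_jh_jg(x_j/h_j-i_j)$, and they have disjoint supports. For small $c$, Assouad's lemma bounds the risk below by a constant times $\eta\prod_jh_j=\eta^{a_u}=n^{-1/(2+2\kappa)}$.

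**Proof of (iv) with exponent $1-2/(2\beta+1)$.** Reduce to $d=m=2$. We construct a measure whose distribution function displays many independent signs on disjoint rectangles, and then show that the sample reveals few of them. The integer $\ell\ge2$ is chosen at the end.

*Step 1: a Riesz product.* For a dyadic interval $E\subset[0,1)$, let $h_E$ equal $1$ on its left half, $-1$ on its right half and $0$ elsewhere. For $R=E\times E'$, let $h_R=h_E\otimes h_{E'}$. Attach independent uniform signs $\xi_R$ to the $(\ell+1)2^\ell$ dyadic rectangles of area $2^{-\ell}$. Define
$$P_\xi=\prod_{a=0}^\ell\Big(1+\sum_{|E|=2^{-a},\ |E'|=2^{a-\ell}}\xi_{E\times E'}\,h_{E\times E'}\Big)\ge0.$$
Such products go back to Halász [9] and Temlyakov [13]. The product of two Haar functions of different lengths is zero or plus or minus the shorter one. Hence
$$P_\xi=1+\sum_{|R|=2^{-\ell}}\xi_Rh_R+\big(\text{a linear combination of the }h_R\text{ with }|R|<2^{-\ell}\big). \tag{18}$$
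In particular, $P_\xi$ is a probability density.

Let $D_a(x,y)=\sum_{|E|=2^{-a}}h_E(x)h_E(y)$. Since $D_aD_{a'}=D_{a'}$ pointwise for $a<a'$,
$$\mathrm E[P_\xi(\mathbf x)P_\xi(\mathbf y)]=\prod_{a=0}^\ell(1+D_a\otimes D_{\ell-a})=1+\sum_{a\le a'}2^{(a'-a-1)_+}D_{a'}\otimes D_{\ell-a}.$$
The kernels $2^{\ell+a'-a}D_{a'}\otimes D_{\ell-a}$ define mutually orthogonal projections. Consequently,
$$\operatorname{Var}\Big(\int gP_\xi\Big)\le2^{-\ell}\|g\|_2^2,\qquad g\in L^2([0,1]^2). \tag{19}$$

*Step 2: transfer to a Cantor set.* Using binary digits $x_i$, define $\iota(\sum_ix_i2^{-i})=\sum_i3x_i4^{-i}$. If $|E|=2^{-a}$, then $\iota(E)$ spans an interval of length $4^{-a}$. The open middle half $O_E$ of this interval misses the range of $\iota$. Put $O_R=O_E\times O_{E'}$ for $R=E\times E'$. The rectangles $O_R$ are disjoint, have area $|R|^2/4$, and cover $Q$ up to a null set.

Let $\nu_\xi$ and $\bar\nu$ be the images of $P_\xi\,d\mathbf x$ and $d\mathbf x$ under $\iota\times\iota$, and put $\Phi_\xi=F_{\nu_\xi}-F_{\bar\nu}$. By (18), the two measures have equal marginals, so $\Phi_\xi=0$ outside $Q$. On $O_R$, the function $\Phi_\xi$ equals the integral of $P_\xi-1$ over the box from the origin to the centre of $R$. Only the $h_{R'}$ with $R'\supseteq R$ contribute to this integral. Thus (18) gives
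$$\Phi_\xi=0\ \text{ on }O_R\ \text{ if }|R|>2^{-\ell},\qquad\Phi_\xi=2^{-\ell-2}\xi_R\ \text{ on }O_R\ \text{ if }|R|=2^{-\ell}. \tag{20}$$
Let $\Omega$ be the union of the $O_R$ with $|R|\le2^{-\ell}$, and $\Omega_0$ the union of those with $|R|=2^{-\ell}$. Then $|\Omega|=(\ell+2)2^{-\ell-1}$, and $\Phi_\xi$ vanishes almost everywhere outside $\Omega$.

*Step 3: superposition.* Put $K=\lfloor2^\ell/\ell\rfloor$. From now on, $\xi=(\xi^1,\dots,\xi^K)$ consists of $K$ independent sign arrays, with $S=K(\ell+1)2^\ell\asymp4^\ell$ signs in all. For shifts $\boldsymbol\tau_i\in[-1,1]^2$, define
$$\mu_\xi=\frac{\mu_0}2+\frac1{2K}\sum_{i=1}^K\nu_{\xi^i}(\cdot-\boldsymbol\tau_i),\qquad A_{i,R}=\big(Q\cap(\boldsymbol\tau_i+O_R)\big)\setminus\bigcup_{i'\ne i}(\boldsymbol\tau_{i'}+\Omega),$$
where $|R|=2^{-\ell}$. The sets $A_{i,R}$ are disjoint, and each has area at most $4^{-\ell-1}$. For independent uniform shifts, their expected total area is at least
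$$K\frac{|\Omega_0|}4\Big(1-\frac{K|\Omega|}4\Big)\ge\frac S8\,4^{-\ell-1}.$$
Fix shifts for which the total area is at least this large.

By (20), almost everywhere on $A_{i,R}$, the function $F_{\mu_\xi}$ equals a known function plus $2^{-\ell-3}K^{-1}\xi^i_R$. Given an estimator, guess $\xi^i_R$ by choosing the nearer of the two candidates in $L^1(A_{i,R})$. A wrong guess entails a loss of at least $2^{-\ell-3}K^{-1}|A_{i,R}|$ on that set.

Let $I_{i,R}$ be the mutual information between $\xi^i_R$ and the sample. By Pinsker's inequality, the guess is wrong with probability at least $1/2-\sqrt{I_{i,R}/2}$. Independence of the signs gives $\sum I_{i,R}\le I$. Hence the Bayes risk is at least
$$\frac{2^{-\ell-3}}K\,4^{-\ell-1}\Big(\frac S{16}-\sqrt{\frac{SI}2}\Big)\gtrsim\ell\,4^{-\ell},\qquad\text{provided that }I\le S/512. \tag{21}$$

*Step 4: the information in the sample.* Consider the singular value expansion of $x\mapsto\delta_{\iota(x)}$ in the Hilbert space defined by the univariate norm $\|\cdot\|_*$:
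$$\delta_{\iota(x)}=\sum_{s\ge1}g_s(x)e_s,\qquad\lambda_s=\int_0^1g_s^2.$$
Here the $e_s$ are orthonormal and $\lambda_1\ge\lambda_2\ge\cdots$. We bound $\lambda_s$ by piecewise polynomial approximation, in the manner of [3].

Fix an integer $p>\beta+1$. On each of the $2^a$ intervals of length $4^{-a}$ that cover the range of $\iota$, take $p$ equally spaced nodes. For $z$ in such an interval, Lagrange interpolation approximates $\delta_z$ by a combination of the point masses at the nodes. The Fourier transform of the error is $O(\min\{1,(4^{-a}|t|)^p\})$, so its squared $\|\cdot\|_*$-norm is $O(4^{-a(2\beta-1)})$. Thus $\sum_{s>p2^a}\lambda_s\lesssim4^{-a(2\beta-1)}$, and
$$\lambda_s\lesssim s^{-\rho},\qquad\rho:=4\beta-1>1.$$

The bivariate norm $\|\cdot\|_*$ is the Hilbert tensor product of the univariate ones. Let $\theta^i_{s,t}$ be the coordinates of $\nu_{\xi^i}-\bar\nu$ along $e_s\otimes e_t$. They are centred, and (19) gives $\mathrm E(\theta^i_{s,t})^2\lesssim2^{-\ell}(st)^{-\rho}$.

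For a small constant $c>0$, put $N=c2^\ell$ and $\eta^2=2^{-\ell}N^{-\rho}$. Let $T$ list the integers nearest to $\theta^i_{s,t}/\eta$, for all $i$ and all $st\le N$. An integer variable with mean absolute value at most $x$ has entropy $O(\log(2+x))$. Therefore
$$H(T)\lesssim K\sum_{st\le N}\log\frac{2N}{st}\lesssim KN\log N.$$

Let $\xi'$ be as in (16). The differences $\nu_{\xi^i}-\nu_{\xi'^i}$ are independent and symmetric, hence centred. Their coordinates with $st\le N$ are at most $\eta$ in absolute value. Since $\|\cdot\|_*$ is translation invariant,
$$\mathrm E\|\mu_\xi-\mu_{\xi'}\|_*^2\lesssim\frac1K\Big(\eta^2N\log N+2^{-\ell}\sum_{st>N}(st)^{-\rho}\Big)\lesssim\frac{\eta^2N\log N}K.$$
Now (16) gives, with constants independent of $c$ once $N\ge2$,
$$I\lesssim KN\log N\Big(1+\frac{n\eta^2}{K^2}\Big)\lesssim cS\big(1+c^{-\rho}n\ell^24^{-\ell(2\beta+1)}\big).$$
Let $\ell\ge2$ be the least integer with $n\ell^2\le c^\rho4^{\ell(2\beta+1)}$. For $c$ small enough, $I\le S/512$. Moreover $4^\ell\asymp(nL^2)^{1/(2\beta+1)}$, so (21) yields
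$$R_n(\mathcal P)\gtrsim n^{-1/(2\beta+1)}L^{1-2/(2\beta+1)}.\qquad\square$$

**Remark 2.** Theorem 1 of [11] concerns signals with independent coordinates. On the class of all product measures, the risk (2) has exact order $n^{-1/2}$, $(L/n)^{1/2}$ or $n^{-1/(2\beta+1)}$, according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$. For the upper bound, apply our Theorem 1 to each coordinate, truncate the estimators to $[0,1]$ and multiply them. The loss is then at most the sum of the univariate losses. For the lower bound, reduce to the first coordinate and apply Theorem 2.

## 4. Conclusion

For arbitrary signal distributions, the power of $n$ in the local $L^1$ minimax risk is determined by the smoothest error coordinate alone. The number of coordinates of that order affects only the logarithmic factor. When this number is two, the formula for the factor changes at $\beta=3/2$. For example, the exact rate for bivariate Laplace errors is $n^{-1/5}(\log n)^{3/5}$ on $\mathcal P$, and $(\log n/n)^{1/5}$ on $\mathcal B(M)$.

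Three gaps remain between Theorems 1 and 2:

- on $\mathcal P$ with $\beta=3/2$ and $m\ge2$, a power of $\log\log n$;
- on $\mathcal P$ with $\beta>3/2$ and $m\ge3$, a power of $\log n$;
- on Nikol'skii classes with $m_0\ge1$, the factor $(\log n)^{m_0}$.

We have not addressed adaptation to unknown $\boldsymbol\alpha$.
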